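# Confidence Limits of Arbitrary Order from Weighted Frequency Polygons and Kernel Estimators for Rapidly Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence limits for the mean $Ef_n(x)$ of a frequency polygon built from $n$ observations of a stationary random field. Near $x$, the marginal density is bounded above and below and the pair densities are bounded. The bin width lies between $n^{-1+\nu}$ and $n^{-\nu}$, and the mixing coefficient may grow polynomially with the sizes of the two sets. If a known bound on the mixing rate decreases faster than every power of the distance, we construct, for every $A$, a non-randomized limit whose coverage error is $O(n^{-A})$ uniformly over all such fields. The limit counts the observations with deterministic weights tending to one, and agrees to first order with the normal-theory limit. No Markov property or conditional Cramér condition is assumed. The result also holds for bounded, compactly supported kernels, with no weights needed if the kernel has a smooth non-constant piece. For infinitely differentiable $f$, kernels of high order give intervals for $f(x)$ itself with length $O_P(n^{-1/2+\eta})$ and coverage error $O(n^{-A})$. Conversely, one-sided limits for $Ef_n(x)$ on the natural scale can be uniformly accurate to every order only if the mixing rate is faster than every power.

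## Keywords

Frequency Polygon, Coverage Error, Edgeworth Expansion, Studentization, Mixing Random Field

## 1. Introduction

Let $\{X_{\mathbf i}:\mathbf i\in Z^N\}$, $N\ge1$, be a strictly stationary real random field with marginal density $f$. It is observed on $I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, and $n=n_1\cdots n_N$ is the sample size. In all limits $\min_l n_l\to\infty$ and the ratios $n_l/n_{l'}$ stay bounded. The maximum norm is written $|\cdot|$.

For disjoint finite sets $S,S'\subset Z^N$, let $\alpha(S,S')$ be the supremum of $|P(F\cap F')-P(F)P(F')|$ over events $F$ and $F'$ determined by the observations in $S$ and $S'$, respectively. Our mixing condition is

$$\alpha(S,S')\le(\operatorname{Card}S+\operatorname{Card}S')^k\,\varphi(\operatorname{dist}(S,S')),\tag{1}$$

where $k\ge1$, the distance is Euclidean, and $\varphi(u)\downarrow0$. Up to a constant factor in $\varphi$, this covers strong mixing and the size-dependent conditions of Neaderhouser and Takahata used in [1] [2].

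The basic theory of the frequency polygon is due to Scott [3]. For mixing random fields, its asymptotic normality was proved by Carbon *et al.* [2] and El Machkouri [4]. Yang *et al.* [1], our starting point, gave a Berry-Esseen bound, with rate $n^{-2/(5+15N)}$ for the optimal bin width under exponential mixing, and pointed to confidence intervals as its use. For kernel estimators under dependence, see El Machkouri [5] on normal approximation, Neumann [6] on Efron's bootstrap, and Kuffner *et al.* [7] on the block bootstrap.

Much more is known for independent data. Hall [8] and Calonico *et al.* [9] expanded the coverage probabilities of kernel intervals, under a Cramér-type condition that excludes step kernels. Hall [10] and Withers [11] showed how to remove coverage errors term by term for smooth statistics. For dependent data, the standard higher-order theory rests on conditions of the type introduced by Götze and Hipp [12], which add an approximate Markov property and a conditional Cramér condition to mixing. Götze and Künsch [13] and Lahiri [14] treat studentized statistics in that setting. We know of no confidence limit of arbitrary order for a density estimator over a nonparametric class of dependent processes, even when $N=1$.

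This paper determines when such limits exist: exactly when $\varphi$ decreases faster than every power. Two facts drive the construction. First, every joint cumulant of local statistics is, up to a negligible error, the mean of another local statistic. The scheme of [10] [11] can therefore be continued indefinitely although the dependence is unknown. Second, observations near $x$ are so sparse in the lattice that mixing alone makes the relevant characteristic functions negligible. This replaces the additional conditions of [12].

Several devices are adapted from earlier work. Lemma 3 uses the method of Tikhomirov [15] and a Stein-type cumulant expansion; see Liu and Austern [16] for such expansions under mixing. Requiring smoothness in only one coordinate goes back to Bai and Rao [17]. Decrouez and Hall [18] used unequal weights to reduce lattice effects in binomial intervals. The lower bound uses the rare-contamination idea of Bahadur and Savage [19].

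Section 2 contains the construction and the results, Section 3 the lemmas, and Section 4 the proofs. The letters $c$ and $C$ denote positive constants independent of $\mathbf n$. We write $a_n\prec a_n'$ if $|a_n|=O(n^\eta a_n')$ for every $\eta>0$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

## 2. Main Results

Fix $x$ and let $b=b_{\mathbf n}$ be the bin width. Let $N_j$ count the observations in $[(j-1)b,jb)$. If $(j-\frac12)b\le x<(j+\frac12)b$ and $\lambda=\frac12+j-x/b$, the frequency polygon is $f_n(x)=\{\lambda N_j+(1-\lambda)N_{j+1}\}/(nb)$. It has the form

$$f_n(x)=\frac1{nb}\sum_{\mathbf i\in I_{\mathbf n}}Y_{\mathbf i},\qquad Y_{\mathbf i}=K_n\Big(\frac{X_{\mathbf i}-x}{b}\Big),\tag{2}$$

where $|K_n|\le r$, $K_n$ vanishes outside $[-r,r]$, and $\int K_n=1$, with $r=2$. All results below hold for any $K_n$ with these properties and any fixed $r\ge1$. Put

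$$\mu=Ef_n(x),\qquad \epsilon=(nb)^{-1/2}.$$

**Assumption (A1)** For some $M\ge2$, we have $1/M\le f\le M$ on $[x-1/M,x+1/M]$. On the square of this interval, each pair $(X_{\mathbf i},X_{\mathbf j})$ with $\mathbf i\ne\mathbf j$ has a density bounded by $M$.

**Assumption (A2)** $n^{-1+\nu}\le b\le n^{-\nu}$ for some $\nu>0$.

**Assumption (A3)** $\varphi(u)=O(u^{-\theta})$ for every $\theta$.

Let $\mathcal P$ be the class of stationary fields satisfying (1) and (A1) with given $k,\varphi,M$. Under (A3) we fix positive integers $m=m_{\mathbf n}$ such that

$$m\prec1\quad\text{and}\quad\varphi(m)\text{ is negligible}.\tag{3}$$

One may take $m=\lceil n^{\eta_n}\rceil$ with $\eta_n\to0$ slowly, or $m=\lceil\log^2n\rceil$ under exponential mixing.

We first record the error of the usual limits. Let $\hat s^2$ be $b^{-1}$ times the empirical variance of the $Y_{\mathbf i}$, and let

$$\gamma_n=\frac{\operatorname{Var}(\sum_{\mathbf i}Y_{\mathbf i})}{n\operatorname{Var}Y_{\mathbf 0}}-1.$$

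Throughout, $z$ is a fixed real number and the nominal level is $\Phi(z)$, where $\Phi$ is the standard normal distribution function.

**Proposition 1.** *Assume (A2) and (A3). Let $\hat z$ be either $z$ or the $\Phi(z)$-quantile of Efron's bootstrap-$t$ distribution for the mean of the $Y_{\mathbf i}$. Then, uniformly over $\mathcal P$,*

$$P\big(f_n(x)-\epsilon\hat z\hat s\le\mu\big)-\Phi(z)+\tfrac12z\Phi'(z)\gamma_n\prec\epsilon+b^2 .\tag{4}$$

For example, consider a finitely dependent field whose density and pair densities $f_{\mathbf 0\mathbf j}$ are continuous. Then

$$\gamma_n=\frac{b(\Gamma+o(1))}{f(x)\int K_n^2},\qquad \Gamma=\sum_{\mathbf j\ne\mathbf 0}\{f_{\mathbf 0\mathbf j}(x,x)-f(x)^2\}.$$

If $z\Gamma\ne0$ and $b\asymp n^{-1/5}$, both usual limits have coverage error of exact order $n^{-1/5}$. We now construct better limits in three steps.

**Step 1: weights.** Let $L=\lceil\log^2n\rceil$. Let $w_{\mathbf i}$ depend only on the first coordinate of $\mathbf i$ and run periodically through the $2L+1$ values

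$$1,\qquad 1\pm2^{-l}/L\quad(1\le l\le L).\tag{5}$$

On an incomplete last period put $w_{\mathbf i}=1$. The weights sum to $n$, so

$$\tilde f_n(x)=\frac1{nb}\sum_{\mathbf i}w_{\mathbf i}Y_{\mathbf i}$$

has mean exactly $\mu$. If $K_n$ does not depend on $\mathbf n$ and has a continuous nonzero derivative on some interval, we also allow $w_{\mathbf i}\equiv1$. We call this the *smooth kernel case*.

**Step 2: estimators of cumulants.** A *local sum of range $R$* is a statistic $U=\sum_{\mathbf i\in I_{\mathbf n}}u_{\mathbf i}$, where $u_{\mathbf i}$ is $Y_{\mathbf i}$ times a polynomial in the observed $Y_{\mathbf j}$ with $|\mathbf j-\mathbf i|\le R$. Let $\mathsf T_{\mathbf d}$ replace every $Y_{\mathbf j}$ in a polynomial by $Y_{\mathbf j+\mathbf d}$, leaving the coefficients unchanged.

Let $U_l=\sum_{\mathbf i}u_{l,\mathbf i}$, $1\le l\le p$, be local sums of range at most $R$, with $p\ge2$. Put $R'=p(2R+m)$, and call $(\mathbf i_1,\dots,\mathbf i_p)\in I_{\mathbf n}^p$ *close* if $|\mathbf i_l-\mathbf i_1|\le R'$ for all $l$. Let $\mathbf d(\mathbf i)$ be the vector of length $2R'+2R+m$ along the first axis that points from $\mathbf i$ toward the farther face of $I_{\mathbf n}$. Define

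$$[U_1,\dots,U_p]=\sum_{(\mathbf i_1,\dots,\mathbf i_p)\ \mathrm{close}}\ \sum_{\{D_0,\dots,D_h\}}(-1)^hh!\prod_{j=0}^h\mathsf T_{j\mathbf d(\mathbf i_1)}\Big(\prod_{l\in D_j}u_{l,\mathbf i_l}\Big).\tag{6}$$

The inner sum runs over the partitions of $\{1,\dots,p\}$, with blocks ordered by their least elements. If $R\prec1$ and $n$ is large, all sites in (6) lie in $I_{\mathbf n}$. Collecting terms by $\mathbf i_1$ shows that (6) is again a local sum, of range at most $p(2R'+2R+m)$.

We label these statistics by *symbols*. The first symbol is $0$, with $U_0=\sum w_{\mathbf i}Y_{\mathbf i}$. If $a_1,\dots,a_p$ are symbols and $p\ge2$, the unordered list $[a_1,\dots,a_p]$ is a symbol. Its statistic is $[U_{a_1},\dots,U_{a_p}]$, computed in any fixed order. Put

$$\hat\mu_a=U_a/(nb),\qquad\mu_a=E\hat\mu_a,\qquad\sigma^2=\mu_{[0,0]}.$$

Thus $\hat\mu_0=\tilde f_n(x)$, and the variance estimator is

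$$\hat\mu_{[0,0]}=\frac1{nb}\sum_{|\mathbf i-\mathbf j|\le2m}w_{\mathbf i}w_{\mathbf j}Y_{\mathbf i}\big(Y_{\mathbf j}-Y_{\mathbf j+\mathbf d(\mathbf i)}\big).$$

**Step 3: corrections.** In this step, regard $\boldsymbol\mu=(\mu_a)_{a\ne0}$ as free variables, with $\sigma=\mu_{[0,0]}^{1/2}$. We define functions $q_j(\boldsymbol\mu)$, each a polynomial in $z$, $\sigma^{\pm1}$ and finitely many $\mu_a$, starting from $q_0=z\sigma$. For $j\ge1$ put

$$Q_j(v)=\sum_{l+|\beta|=j}\frac{\partial^\beta q_l(\boldsymbol\mu)}{\beta!}\,v^\beta,\qquad v=(v_a)_{a\ne0},\tag{7}$$

where $\beta$ is a multi-index of order $|\beta|$. Define coefficients $c_{jl}$ by the following identity of formal power series in $\epsilon$:

$$\exp\Big\{-s\sum_{j\ge1}\epsilon^jQ_j(\partial_\xi)\Big\}\exp\Big\{\sum_{p\ge2}\frac{\epsilon^{p-2}}{p!}\sum_{a_1,\dots,a_p}\mu_{[a_1,\dots,a_p]}\xi_{a_1}\cdots\xi_{a_p}\Big\}=e^{\sigma^2s^2/2}\Big(1+\sum_{j,l\ge1}\epsilon^jc_{jl}s^l\Big).\tag{8}$$

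The left side is evaluated at $\xi_0=s$ and $\xi_a=0$ for $a\ne0$. At each order in $\epsilon$, only finitely many terms and symbols contribute.

At order $\epsilon^j$, the function $q_j$ occurs only as the summand $-q_j$ of $c_{j1}$. Everything else at that order is determined by $q_0,\dots,q_{j-1}$. Hence there is a unique $q_j$, again of the stated form, such that

$$\sum_{l\ge1}c_{jl}\,\sigma^{-l}H_{l-1}(z)=0,\tag{9}$$

where $H_0=1$, $H_1(z)=z$, $H_2(z)=z^2-1,\dots$ are the Hermite polynomials. For example,

$$q_1=\frac{(z^2-1)\mu_{[0,0,0]}-3z^2\mu_{[0,[0,0]]}}{6\sigma^2}.$$

The functions $q_j$ depend neither on the field nor on $\mathbf n$. For an integer $J\ge0$, the lower confidence limit is

$$\ell_J(z)=\tilde f_n(x)-\sum_{j=0}^J\epsilon^{j+1}q_j(\hat{\boldsymbol\mu}).\tag{10}$$

If $\hat\mu_{[0,0]}\le0$, or if the region is too small for (6), put $\ell_J(z)=\tilde f_n(x)$.

**Theorem 1.** *Assume (A2) and (A3), and fix $J\ge0$. Uniformly over $\mathcal P$ and over real $y$,*

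$$P\big(\ell_J(z)\le\mu+\epsilon y\big)-\Phi(z+y/\sigma)\prec\epsilon|y|+\epsilon^{J+1}.\tag{11}$$

*In particular, if $(J+1)\nu>2A$, then*

$$\sup_{P\in\mathcal P}\big|P\big(\ell_J(z)\le Ef_n(x)\big)-\Phi(z)\big|=O(n^{-A}).\tag{12}$$

*Moreover, $\ell_J(z)=f_n(x)-z\sigma\epsilon+o_P(\epsilon)$ and $\sigma^2=\int K_n^2(u)f(x+bu)\,du+o(1)$.*

**Remark 1.** A device such as the weights is needed for the frequency polygon. At a bin midpoint and for independent data, $nbf_n(x)$ is binomial. Suppose that a limit is a function of this count and lies within $O_P(\epsilon)$ of $\mu$. As $\mu$ varies, its coverage probability jumps by a binomial atom of order $\epsilon$. Its worst-case error is therefore at least $c\epsilon$.

For $f(x)$ itself, the accuracy is limited only by the bias.

**Corollary 1.** *Assume (1) and (A1)-(A3), and let $z>0$. Suppose that $f$ has $s\ge1$ bounded derivatives near $x$ and that $\int u^jK_n(u)\,du=0$ for $1\le j<s$. The interval $[\ell_J(z),\ell_J(-z)]$ has length $(2z\sigma+o_P(1))\epsilon$. For every $\eta>0$, it covers $f(x)$ with probability*

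$$2\Phi(z)-1+O\big(nb^{2s+1}+n^\eta b^s+n^\eta\epsilon^{J+1}\big).\tag{13}$$

*The frequency polygon satisfies the moment condition with $s=2$. If $f$ is infinitely differentiable near $x$, then for all $\eta,A>0$ there is an unweighted kernel interval for $f(x)$ with length $O_P(n^{-1/2+\eta})$ and coverage error $O(n^{-A})$.*

The next result shows that (A3) cannot be weakened, whatever method is used. Say that a statistic $T_n$ is *on the natural scale* if, for some $C_0$ and all large $\mathbf n$,

$$P(|T_n-\mu|\le C_0\epsilon)\ge1/2\qquad(P\in\mathcal P).\tag{14}$$

This excludes useless limits such as a random choice between $-\infty$ and $+\infty$.

**Theorem 2.** *Assume (A2), and let $\varphi\downarrow0$ be arbitrary. For every statistic $T_n$ on the natural scale, randomized or not, there are $c,C>0$ such that, for all large $\mathbf n$,*

$$\sup_{P\in\mathcal P}|P(T_n\le\mu)-\Phi(z)|\ge c\min\Big\{1,\ (nb^3)^{1/2},\ (n/b)^{1/2}\varphi\big(C(nb)^{1/(2N)}\big)\Big\}.\tag{15}$$

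**Corollary 2.** *Assume (A2). Say that accuracy $A$ is attainable if the left side of (15) is $O(n^{-A})$ for some statistic on the natural scale.*

*1) Every accuracy is attainable if and only if (A3) holds.*

*2) For every $A$ there is a finite $\theta$, not depending on $\varphi$, such that accuracy $A$ is attainable whenever $\varphi(u)=O(u^{-\theta})$.*

**Remark 2.** We do not determine the best attainable exponent under a given polynomial mixing rate. Our proof of part 2) gives no explicit value of $\theta$.

## 3. Lemmas

In this section we use only (1), (A1), (A2) and (3). The field and the function $\varphi$ may change with $\mathbf n$, so all estimates are uniform over $\mathcal P$. The weights are either (5) or identically one. Put

$$\delta=\nu/20,\qquad W_a=(\hat\mu_a-\mu_a)/\epsilon=\epsilon(U_a-EU_a),$$

and note that $\epsilon\le n^{-10\delta}$. Since $\int K_n^2\ge1/(2r)$, Assumption (A1) gives

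$$P(Y_{\mathbf i}\ne0)\le Cb,\qquad P(Y_{\mathbf i}Y_{\mathbf j}\ne0)\le Cb^2\ \ (\mathbf i\ne\mathbf j),\qquad cb\le EY_{\mathbf i}^2\le Cb.\tag{16}$$

**Lemma 1** (see Roussas and Ioannides [20]). *If bounded real random variables $V$ and $V'$ are functions of the observations in $S$ and $S'$, then $|\operatorname{Cov}(V,V')|\le4\|V\|_\infty\|V'\|_\infty\alpha(S,S')$.*

Suppose that $S,S'\subset I_{\mathbf n}$ are at distance at least $m$. By (1) and (3), the covariance is then $\|V\|_\infty\|V'\|_\infty$ times a negligible quantity. The same holds for complex variables. It also holds for functions of two independent copies of the field, by decoupling one copy at a time.

**Lemma 2.** *The following hold for fixed symbols.*

*1) $U_a=\sum u_{a,\mathbf i}$ has range $R\prec1$, and $u_{a,\mathbf i}\prec|Y_{\mathbf i}|$ uniformly in $\mathbf i$ and in the data. There is an integer $d(a)\ge1$ such that $u_{a,\mathbf i}=(w_{\mathbf i}Y_{\mathbf i})^{d(a)}$ whenever $Y_{\mathbf j}=0$ for all $\mathbf j$ with $0<|\mathbf j-\mathbf i|\le R$.*

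*2) The joint cumulant of $W_{a_1},\dots,W_{a_p}$, $p\ge2$, differs negligibly from $\epsilon^{p-2}\mu_{[a_1,\dots,a_p]}$.*

*3) $\mu_a\prec1$ and $E|W_a|^p\prec1$ for every $p$. Also $\sigma^2=b^{-1}EY_{\mathbf 0}^2+o(1)$, so that $c\le\sigma^2\le C$.*

**Proof.** 1) Use induction on the symbol. The number of terms in (6) with a given $\mathbf i_1$ is $\prec1$, and each contains the untranslated factor $u_{1,\mathbf i_1}$. This gives the bound. Suppose that $Y_{\mathbf j}=0$ for all other sites within range of $\mathbf i_1$. Then only the term with $h=0$ and $\mathbf i_1=\dots=\mathbf i_p$ survives. Thus $d(0)=1$ and $d([a_1,\dots,a_p])=\sum_l d(a_l)$.

2) Expand the cumulant of $U_{a_1},\dots,U_{a_p}$ by multilinearity. A tuple that is not close splits into two groups more than $2R+m$ apart. By Lemma 1, all its mixed moments factor across the groups up to negligible errors. A cumulant vanishes under exact factorization, so these at most $n^p$ tuples contribute negligibly.

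For a close tuple, the cumulant equals

$$\sum_{\{D_0,\dots,D_h\}}(-1)^hh!\prod_{j=0}^hE\prod_{l\in D_j}u_{a_l,\mathbf i_l}.$$

The translated factors in (6) depend on sets of sites at mutual distance at least $m$. By Lemma 1 and stationarity, the expectation of their product differs negligibly from the product of expectations above. Summing and multiplying by $\epsilon^p$ proves the claim.

3) Part 1) and (16) give $\mu_a\prec1$. By part 2), every cumulant of $W_a$ is $\prec1$, and hence so is every moment. Finally, for constants with $|e_{\mathbf i}|\le e$, Lemma 1 and (16) give

$$\operatorname{Var}\Big(\sum e_{\mathbf i}Y_{\mathbf i}\Big)=EY_{\mathbf 0}^2\sum e_{\mathbf i}^2+O(e^2nm^Nb^2).\tag{17}$$

Taking $e_{\mathbf i}=w_{\mathbf i}$ gives the formula for $\sigma^2$. ∎

Fix a finite set of symbols containing $0$. Let $W$ be the corresponding vector and $R\prec1$ a common range. Put

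$$\psi(\xi)=Ee^{\mathrm i\xi\cdot W},\qquad\Lambda_p(\xi)=\sum_{j=2}^p\frac{\mathrm i^j\epsilon^{j-2}}{j!}\sum_{a_1,\dots,a_j}\mu_{[a_1,\dots,a_j]}\xi_{a_1}\cdots\xi_{a_j}.$$

The next two lemmas describe $\psi$ at low and at high frequencies.

**Lemma 3.** *Given $A$ and a multi-index $\beta$, every sufficiently large fixed $p$ satisfies*

$$\sup_{|\xi|\le n^\delta}\big|\partial^\beta\psi(\xi)-\partial^\beta e^{\Lambda_p(\xi)}\big|=O(n^{-A}).$$

**Proof.** Let $|\xi|\le2n^\delta$ and $\kappa=\epsilon n^\delta$. Write $Z=\xi\cdot W=\sum_{\mathbf i}Z_{\mathbf i}$, where

$$Z_{\mathbf i}=\epsilon\sum_a\xi_a(u_{a,\mathbf i}-Eu_{a,\mathbf i}),\qquad \|Z_{\mathbf i}\|_\infty\prec\kappa.$$

Put $g(s)=Ee^{\mathrm isZ}$ for $0\le s\le1$. Let $\langle F\rangle_p$ denote the Taylor polynomial of degree less than $p$ of a function $F$ at $s=0$. For a bounded function $V$ of the observations in a cube of side $\prec1$, put

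$$e_p(V)=E(Ve^{\mathrm isZ})-g(s)\big\langle E(Ve^{\mathrm isZ})/g(s)\big\rangle_p .$$

We claim that, for every $p\ge1$,

$$e_p(V)\prec\|V\|_\infty\kappa^p.\tag{18}$$

Since $e_p$ is linear and $e_p(1)=0$, we may assume that $EV=0$ and $\|V\|_\infty\le1$. Let $\Delta$ be the sum of the $Z_{\mathbf i}$ with $\mathbf i$ within distance $R+m$ of the cube. Then $\|\Delta\|_\infty\prec\kappa$.

By Lemma 1, the function $F(s)=E(Ve^{\mathrm is(Z-\Delta)})$ is negligible, and so is each of its Taylor coefficients. Each Taylor coefficient of $1/g$ is bounded by a power of $n$. Hence $\langle F/g\rangle_p$ is negligible. Expanding $e^{-\mathrm is\Delta}$ gives

$$\sum_{j=0}^{p-1}\frac{(-\mathrm is)^j}{j!}\,e_{p-j}(V\Delta^j)=F(s)+O(\|\Delta\|_\infty^p)-g(s)\langle F/g\rangle_p\prec\kappa^p.$$

The variable $V\Delta^j$ again depends on a cube of side $\prec1$. By induction on $p$, each term with $j\ge1$ is $\prec\kappa^j\kappa^{p-j}$. This proves (18).

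Apply (18) to $V=Z_{\mathbf i}$ and sum over $\mathbf i$. The Taylor coefficients of $g'/g$ are given by the cumulants of $Z$. Lemma 2 therefore yields

$$g'(s)-g(s)\frac{d}{ds}\Lambda_p(s\xi)\prec n\kappa^{p+1}.$$

Up to a negligible error, the quadratic part of $\Lambda_p(\xi)-\Lambda_p(s\xi)$ is $-\frac12(1-s^2)\operatorname{Var}Z$. The other terms are $\prec\epsilon n^{3\delta}$. So the real part of this difference is at most $1$ for large $n$. Solving the differential equation gives

$$\psi(\xi)-e^{\Lambda_p(\xi)}\prec n\kappa^{p+1}\qquad(|\xi|\le2n^\delta).$$

On this set, the derivatives of order $j$ of both functions are $\prec n^{j\delta}$. Approximate $\partial^\beta$ by finite differences with step $h$. The quantity in the lemma is then

$$\prec h^{-|\beta|}n\kappa^{p+1}+hn^{(|\beta|+1)\delta}.$$

Take $h$ to be a sufficiently large negative power of $n$, and then take $p$ large. ∎

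**Lemma 4.** *Fix $A$. With the weights (5), or in the smooth kernel case, $\psi(\xi)$ is negligible uniformly over*

$$n^\delta\le|\xi_0|\le n^A,\qquad|\xi_a|\le n^{-\delta/2}|\xi_0|\quad(a\ne0).\tag{19}$$

*For unit weights and arbitrary $K_n$, the same holds under the further restriction $|\xi_0|\le1/(r\epsilon)$.*

**Proof.** Put $t=\epsilon\xi_0$ and $\omega=\min(t^2,1)$. Let $g_{\mathbf i}\in(-\pi,\pi]$ be congruent modulo $2\pi$ to $\epsilon\sum_a\xi_au_{a,\mathbf i}$. By Lemma 2 and (19),

$$|g_{\mathbf i}|\le C\omega^{1/2}\,1\{Y_{\mathbf i}\ne0\}.$$

Let $g'_{\mathbf i}$ be computed from an independent copy of the field. Put $h_{\mathbf i}=g_{\mathbf i}-g'_{\mathbf i}$ and $\Pi_D=\exp(\mathrm i\sum_{\mathbf j\in D}h_{\mathbf j})$. By symmetry, $E\Pi_D\ge0$ for every $D\subset I_{\mathbf n}$, and $|\psi(\xi)|^2=E\Pi_{I_{\mathbf n}}$. The $h_{\mathbf i}$ are centered, so (16) and Lemma 1 give

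$$E|h_{\mathbf i}h_{\mathbf j}|\le C\omega b^2\ \ (\mathbf i\ne\mathbf j),\qquad E\Big(\sum_{\mathbf i\in D}h_{\mathbf i}\Big)^2\le C_1\omega b\operatorname{Card}D.\tag{20}$$

We use cubes $B\subset I_{\mathbf n}$ of side $\lfloor(C_1\omega b)^{-1/N}\rfloor$. Their volume lies between $cn^\nu$ and $Cn^{1-2\delta}$.

*Single sites.* We first show that

$$\sum_{\mathbf i\in B}E(1-\cos h_{\mathbf i})\ge cL^{-3}.\tag{21}$$

Since $P(g'_{\mathbf i}=0)\ge1/2$, it suffices to prove this with $g_{\mathbf i}$ in place of $h_{\mathbf i}$. Put $\Theta(y)=\epsilon\sum_a\xi_ay^{d(a)}$. Then $\Theta(0)=0$, and (19) gives $\Theta'(y)=t(1+o(1))$ uniformly for $|y|\le2r$. By Lemma 2, $g_{\mathbf i}$ is congruent to $\Theta(w_{\mathbf i}Y_{\mathbf i})$ unless $Y_{\mathbf i}Y_{\mathbf j}\ne0$ for some $\mathbf j$ with $0<|\mathbf j-\mathbf i|\le R$. Hence

$$E(1-\cos g_{\mathbf i})-E\{1-\cos\Theta(w_{\mathbf i}Y_{\mathbf i})\}\prec\omega b^2.$$

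These errors sum over $B$ to a quantity $\prec b$, which is $o(L^{-3})$.

By (16), there is $c_1>0$ with $P(|Y_{\mathbf 0}|\ge c_1)\ge cb$. Fix $y$ with $c_1\le|y|\le r$.

If $|t|\le1/r$, then $c|t|\le|\Theta(y)|\le2$, so $1-\cos\Theta(y)\ge c\omega$.

If $|t|>1/r$, take the least $l\ge1$ with $r|t|2^{-l}\le L$. Then $r|t|2^{-l}\ge1/2$, and $l\le L$ for large $n$ because $|t|\le n^A$. Therefore

$$c/L\le\big|\Theta\big((1+2^{-l}/L)y\big)-\Theta(y)\big|\le2.$$

At least one of these two phases is at distance $c/(2L)$ or more from $2\pi Z$.

In both cases, the sum of $1-\cos\Theta(wy)$ over the $2L+1$ values $w$ in (5) is at least $c\omega L^{-2}$. The $Y_{\mathbf i}$ have a common law, at least half of $B$ consists of complete periods, and $\omega b\operatorname{Card}B\ge c$. This proves (21) for the weights (5). The first case also proves it for unit weights when $|t|\le1/r$.

In the smooth kernel case, the law of $Y_{\mathbf 0}$ dominates $cb\,dy$ on a fixed interval. Substituting $v=\Theta(y)$ shows that the integral of $1-\cos\Theta(y)$ over that interval is at least $c\omega$. So (21) holds here too.

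*One cube.* Order the sites of $B$ and write

$$\Pi_B-1=\sum_{\mathbf i\in B}(e^{\mathrm ih_{\mathbf i}}-1)\,\Pi_{\{\mathbf j\in B:\ \mathbf j\text{ precedes }\mathbf i\}}.$$

Let $F_{\mathbf i}$ consist of the preceding sites at distance more than $2R+m$ from $\mathbf i$. By (20), replacing the last factor by $\Pi_{F_{\mathbf i}}$ changes the expectation of each term by an amount $\prec\omega b^2$. The two factors then decouple by Lemma 1.

By symmetry, $E(e^{\mathrm ih_{\mathbf i}}-1)=-E(1-\cos h_{\mathbf i})$. By (20) and the choice of the cube, $E\Pi_{F_{\mathbf i}}\ge1/2$. The total error is $\prec b$, so (21) gives

$$0\le E\Pi_B\le1-cL^{-3}.\tag{22}$$

*Many cubes.* Choose $L^4$ such cubes $B_l$. Let $S_l$ be the shell of sites outside $B_l$ and within distance $2R+m$ of it. Since the volumes are $O(n^{1-2\delta})$, the sets $B_l\cup S_l$ can be placed in $I_{\mathbf n}$ at mutual distances greater than $2R+m$.

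Put $d_l=\Pi_{S_l}-1$. By (20),

$$E|d_l|\le(\operatorname{Card}S_l/\operatorname{Card}B_l)^{1/2}\prec n^{-\nu/(2N)}.\tag{23}$$

Write $d_T=\prod_{l\in T}d_l$ for $T\subset\{1,\dots,L^4\}$. For any fixed $p\ge1$,

$$\prod_l(1+d_l)=\sum_{\operatorname{Card}T<p}d_T+\sum_{\operatorname{Card}T=p}d_T\prod_{l>\max T}(1+d_l).\tag{24}$$

Let $D$ be the part of $I_{\mathbf n}$ outside all cubes and shells. Multiply (24) by $\Pi_D\prod_l\Pi_{B_l}$ and take expectations. The left side becomes $|\psi(\xi)|^2$.

Since $|1+d_l|=1$, Lemma 1 and (23) show that the second sum contributes an amount $\prec n^{-p\nu/(2N)}$.

In a term of the first sum, the shell of each cube with $l\notin T$ is absent. The factor $\Pi_{B_l}$ therefore depends on sites at distance at least $m$ from those of all other factors. Split these factors off one at a time and use (22). Up to a negligible error, the term is at most $2^p(1-cL^{-3})^{L^4-p}$ in modulus. This is $O(e^{-cL})$, which is negligible, and there are at most $pL^{4p}$ such terms.

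Thus $|\psi(\xi)|^2\prec n^{-p\nu/(2N)}$ for every $p$. ∎

## 4. Proofs

We use Esseen's smoothing inequality ([21], Section XVI.3). Let $F$ be a distribution function. Let $G$ have bounded variation, a bounded derivative, and limits $0$ and $1$ at $-\infty$ and $+\infty$. If $\hat F$ and $\hat G$ are their Fourier-Stieltjes transforms, then for every $T>0$,

$$\sup|F-G|\le C\int_{-T}^T\frac{|\hat F(\tau)-\hat G(\tau)|}{|\tau|}\,d\tau+\frac{C\sup|G'|}{T}.\tag{25}$$

**Proof of Theorem 1.** Write $W=(W_0,W')$, where $W'$ is indexed by the symbols occurring in $q_0,\dots,q_J$. By (10),

$$\ell_J(z)\le\mu+\epsilon y\quad\Longleftrightarrow\quad W_0-\Big\{\sum_{j=0}^J\epsilon^jq_j(\boldsymbol\mu+\epsilon W')-z\sigma\Big\}\le z\sigma+y.\tag{26}$$

By Lemma 2, $P(|W|>n^\eta)$ is negligible for every $\eta>0$. Also, each derivative of each $q_j$ is $\prec1$ on a neighborhood of $\boldsymbol\mu$ of fixed radius. Put

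$$Q=\sum_{j=1}^J\epsilon^jQ_j,\qquad V=W_0-Q(W').$$

By Taylor's formula and (7), for every $\eta>0$ the expression in braces in (26) differs from $Q(W')$ by at most $n^\eta\epsilon^{J+1}$, outside an event of negligible probability. So it suffices to approximate the law of $V$. Define

$$G(v)=\Phi(v/\sigma)-\Phi'(v/\sigma)\sum_{j=1}^J\epsilon^j\sum_{l\ge1}c_{jl}\sigma^{-l}H_{l-1}(v/\sigma).$$

Its transform is

$$\hat G(\tau)=e^{-\sigma^2\tau^2/2}\Big(1+\sum_{j=1}^J\sum_{l\ge1}\epsilon^jc_{jl}(\mathrm i\tau)^l\Big).$$

Here $c_{jl}\prec1$, so $\sup|G'|\prec1$. With $T=\epsilon^{-J-1}$, we show that

$$Ee^{\mathrm i\tau V}-\hat G(\tau)\prec\epsilon^{J+1}\qquad(|\tau|\le T).\tag{27}$$

*The range $|\tau|\le n^\delta$.* Replace $e^{-\mathrm i\tau Q(W')}$ by the first $p_1$ terms of the exponential series. The error in the expectation is $\prec(\epsilon n^\delta)^{p_1}$, which is small enough for a large fixed $p_1>J$.

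What remains is a finite combination of the quantities

$$E\big(e^{\mathrm i\tau W_0}W'^\beta\big)=(-\mathrm i\partial)^\beta\psi(\tau,0),$$

with coefficients bounded by a power of $n$. By Lemma 3 we may replace $\psi$ by $e^{\Lambda_p}$, for a large fixed $p>J+2$.

The result is a product of three factors: $e^{-\sigma^2\tau^2/2}$, a polynomial in $(\epsilon,\tau)$ with coefficients $\prec1$, and $\exp\{\Lambda_p(\tau,0)+\sigma^2\tau^2/2\}$. The last exponent is $\prec\epsilon|\tau|^3$ and tends to zero uniformly. Expand in powers of $\epsilon$, holding the $\mu_a$ fixed. By (8) with $s=\mathrm i\tau$, the terms up to order $J$ are exactly $\hat G(\tau)$. The remainder is $\prec\epsilon^{J+1}(1+|\tau|)^Ce^{-\sigma^2\tau^2/2}$. This proves (27) in the first range.

*The range $n^\delta<|\tau|\le T$.* Here $\hat G(\tau)$ is negligible. Let $\chi$ be a fixed smooth function equal to $1$ on $\{|v|\le1\}$ and to $0$ on $\{|v|\ge2\}$. Put

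$$g(v)=\chi(n^{-\delta}v)e^{-\mathrm i\tau Q(v)}.$$

Up to a negligible error, Fourier inversion gives

$$Ee^{\mathrm i\tau V}=E\big(e^{\mathrm i\tau W_0}g(W')\big)=(2\pi)^{-d}\int\hat g(\xi')\psi(\tau,\xi')\,d\xi',\tag{28}$$

where $d$ is the dimension of $W'$ and $\hat g(\xi')=\int g(v)e^{-\mathrm i\xi'\cdot v}dv$.

The polynomial $Q_j$ has degree at most $j$. Hence, on the support of $g$, all derivatives of $Q$ are $\prec\epsilon n^\delta$, and so are at most $n^{-\delta}$. Since $|\tau|n^{-\delta}\ge1$, the derivatives of $g$ of order $h$ are $O((|\tau|n^{-\delta})^h)$. Integration by parts gives, for every $h$,

$$|\hat g(\xi')|\le C_hn^{d\delta}\min\big\{1,\ (|\tau|n^{-\delta}/|\xi'|)^h\big\}.$$

The part of (28) with $|\xi'|>|\tau|n^{-\delta/2}$ is therefore negligible. On the remaining part, $\psi$ is negligible by Lemma 4, while $\int|\hat g|$ is bounded by a power of $n$. This completes the proof of (27).

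For $|\tau|\le1/T$ we also have $Ee^{\mathrm i\tau V}-\hat G(\tau)\prec|\tau|$, because $E|V|\prec1$. Now (25) gives

$$\sup_v|P(V\le v)-G(v)|\prec\epsilon^{J+1}.$$

Returning to (26) and using $\sup|G'|\prec1$, we obtain, uniformly in $y$,

$$P\big(\ell_J(z)\le\mu+\epsilon y\big)-G(z\sigma+y)\prec\epsilon^{J+1}.$$

By (9), the function $G(v)-\Phi(v/\sigma)$ vanishes at $v=z\sigma$. Its derivative is $\prec\epsilon$. This proves (11), and (12) is the case $y=0$.

Finally, (17) with $e_{\mathbf i}=w_{\mathbf i}-1$ gives $\operatorname{Var}(\tilde f_n(x)-f_n(x))\le C\epsilon^2L^{-2}$, and the difference has mean zero. The expression in braces in (26) is $o_P(1)$. Hence $\ell_J(z)=f_n(x)-z\sigma\epsilon+o_P(\epsilon)$. The formula for $\sigma^2$ is part of Lemma 2. ∎

**Proof of Corollary 1.** The Taylor expansion after (26), applied to $z$ and $-z$, gives the length. It also shows that $\ell_J(z)>\ell_J(-z)$ has negligible probability.

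The moment conditions give $f(x)-\mu=O(b^s)$. Apply (11) to $z$ and $-z$ with $y=(f(x)-\mu)/\epsilon$. Since (11) is uniform in $y$, it also holds with strict inequality. Now (13) follows from

$$\Phi(z+y/\sigma)-\Phi(-z+y/\sigma)=2\Phi(z)-1+O(y^2).$$

For the frequency polygon, $\int uK_n(u)\,du=0$ because $x$ is the average of the two bin midpoints with weights $\lambda$ and $1-\lambda$.

For the last assertion we may assume $\eta\le1/4$. Take $b=n^{-2\eta}$, a smooth compactly supported kernel of sufficiently high order $s$, and $J$ large. ∎

**Proof of Proposition 1.** Use unit weights and the single symbol $0$. Lemma 3 and the last assertion of Lemma 4 give $\psi(\tau)-e^{-\sigma^2\tau^2/2}\prec\epsilon$ for $|\tau|\le1/(r\epsilon)$. As above, (25) yields

$$\sup_v|P(W_0\le v)-\Phi(v/\sigma)|\prec\epsilon.$$

Put $s_0^2=b^{-1}\operatorname{Var}Y_{\mathbf 0}$. Then $\sigma^2$ differs negligibly from $s_0^2(1+\gamma_n)$, and $\gamma_n\prec b$ by (17). The moment bound of Lemma 2 applies, with the same proof, to the local sum $\sum Y_{\mathbf i}^2$. Hence, for every $\eta>0$, we have $|\hat s-s_0|\le n^\eta\epsilon$ outside an event of negligible probability.

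Bentkus and Götze [22] proved that the Kolmogorov distance between $\Phi$ and the law of Student's statistic for $n$ independent copies of a centered variable $Z$ is at most $Cn^{-1/2}E|Z|^3/(EZ^2)^{3/2}$. For the bootstrap sample this bound is at most $C\epsilon/\hat s$. So $\hat z=z+O(\epsilon)$ outside an event of negligible probability.

The probability in (4) is $P(W_0\le\hat z\hat s)$. It therefore differs from $\Phi(z(1+\gamma_n)^{-1/2})$ by an amount $\prec\epsilon$. Expanding in $\gamma_n$ gives (4). ∎

**Proof of Theorem 2.** Let $e_n$ be the left side of (15). Put $\Delta_+=[x-rb,x+rb]$ and $\Delta_-=(x+rb,x+3rb]$. For $|u|\le C_0+1$, let $P_u$ be the independent field with density

$$f_u=1_{[x-1/2,\,x+1/2]}+u\epsilon(1_{\Delta_+}-1_{\Delta_-}).$$

For large $\mathbf n$ we have $P_u\in\mathcal P$ and $\mu(P_u)=1+u\epsilon$.

Let $N_\pm$ count the observations in $\Delta_\pm$. The likelihood ratio of the sample satisfies

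$$\frac{dP_u}{dP_0}\ge\exp\{u\epsilon(N_+-N_-)-u^2\epsilon^2(N_++N_-)\}.$$

Under $P_0$, the variable $\epsilon(N_+-N_-)$ has bounded second moment, and $\epsilon^2(N_++N_-)$ has bounded mean. So there are $c_0>0$ and an event $\Omega$ with $P_0(\Omega)\ge3/4$ on which all these likelihood ratios are at least $c_0$. For $0\le d\le1$, Fubini's theorem and (14) give

$$\int_{-C_0-1}^{C_0+1}P_u\Big(u<\frac{T_n-1}{\epsilon}\le u+d\Big)\,du\ge c_0d\,P_0\big(\Omega\cap\{|T_n-1|\le C_0\epsilon\}\big)\ge\frac{c_0d}4.\tag{29}$$

We now contaminate $P_u$. For a large constant $C_2$, put

$$D=\big\lceil(C_2/\epsilon)^{1/N}\big\rceil,\qquad\rho=\min\big\{b^2,\ b\epsilon,\ \varphi(D\sqrt N)\big\},\qquad d=\frac{\rho}{8rb\epsilon}\le1.$$

Make each site $\mathbf i\in Z^N$ a seed independently with probability $\rho/D^N$. Each seed marks the cube $\mathbf i+\{0,\dots,D-1\}^N$. Replace the observation at each marked site by an independent uniform variable on $\Delta_+$. Call the resulting stationary field $P'_u$. A given site is marked with probability $\rho'\in[\rho/2,\rho]$.

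We check that $P'_u\in\mathcal P$. Since $\rho\le b^2$, the marginal density is $1+o(1)$ on $[x-1/2,x+1/2]$, and the pair densities are at most $5/4+o(1)$. So (A1) holds. Sets at Euclidean distance more than $D\sqrt N$ are independent. For any disjoint $S$ and $S'$, the original values on $S$ are independent of the final values on $S'$, and they are changed with probability at most $\rho\operatorname{Card}S$. Hence $\alpha(S,S')\le\rho\operatorname{Card}S$, and (1) follows from $\rho\le\varphi(D\sqrt N)$.

The contamination raises the target. For large $\mathbf n$,

$$\mu(P_u')-\mu(P_u)=\rho'\Big(\frac1{2rb}-\mu(P_u)\Big)\ge d\epsilon.$$

On the other hand, $D\le\min_ln_l$ for large $\mathbf n$, so at most $2^Nn$ potential seeds can affect the sample. The total variation distance between the two sample laws is thus at most

$$2^Nn\rho/D^N\le2^{N+3}rd/C_2.$$

Both coverage probabilities are within $e_n$ of $\Phi(z)$. The integrand in (29) is consequently at most

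$$P_u\big(T_n\le\mu(P_u')\big)-P_u\big(T_n\le\mu(P_u)\big)\le2e_n+2^{N+3}rd/C_2.$$

The constant $c_0$ does not depend on $C_2$. For $C_2$ large, (29) therefore gives $e_n\ge cd$. Since $b\epsilon=(b/n)^{1/2}$ and $D\sqrt N\le C(nb)^{1/(2N)}$, this proves (15). ∎

**Proof of Corollary 2.** By (11), the limit $\ell_J(z)$ satisfies (14) with a constant $C_0$ depending only on $z$, $M$ and $r$. Hence (A3) makes every accuracy attainable.

Conversely, suppose that accuracy $A>1$ is attainable. Since $(nb^3)^{1/2}\ge1/n$, Theorem 2 forces $\varphi(Cn^{1/(2N)})=O(n^{-A})$. Taking cubic regions of side $j$ gives $\varphi(j)=O(j^{-AN})$. If this holds for every $A$, then (A3) holds. This proves part 1).

For part 2), fix $J$ with $(J+1)\nu>2A$, and suppose the assertion is false. Then for each integer $j\ge1$ there is a rate $\varphi_j(u)=O(u^{-j^2})$ for which accuracy $A$ is not attainable. Consider $\ell_J(z)$ with $m=\lceil n^{1/j}\rceil$. For arbitrarily large $\mathbf n$, some field in the corresponding class either violates (14) or has coverage error greater than $n^{-A}$.

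Choose one such $\mathbf n$ and one such field for each $j$, with $n$ increasing and so large that $\varphi_j(m)\le n^{-j/2}$. Condition (3) holds along this sequence. The proof of Theorem 1 used the mixing rate only through (3), and allowed both the field and the rate to vary. It shows that, along the sequence, (14) eventually holds and the coverage error is $o(n^{-A})$. This is a contradiction. ∎

## 5. Conclusion

At the optimal bin width, spatial dependence can give the normal and bootstrap-$t$ limits for the mean of the frequency polygon a coverage error of order $n^{-1/5}$. Under (A1)-(A3), corrected limits reduce this error below any prescribed power of $n$, with no first-order cost in length and no model for the dependence. Over the class defined by (1) and (A1), mixing faster than every power is also necessary for one-sided limits of every order on the natural scale. For $f(x)$ itself, the smoothing bias remains as in (13). The results are asymptotic, and the number of correction terms grows quickly with the order. The exact attainable exponent under a fixed polynomial mixing rate remains open.

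## References

[1] Yang, S.C., Yang, X., Xing, G.D. and Li, Y.M. (2018) The Rate of Asymptotic Normality of Frequency Polygon Density Estimation for Spatial Random Fields. *Open Journal of Statistics*, **8**, 962-973.

[2] Carbon, M., Francq, C. and Tran, L.T. (2010) Asymptotic Normality of Frequency Polygons for Random Fields. *Journal of Statistical Planning and Inference*, **140**, 502-514.

[3] Scott, D.W. (1985) Frequency Polygons: Theory and Application. *Journal of the American Statistical Association*, **80**, 348-354.

[4] El Machkouri, M. (2013) On the Asymptotic Normality of Frequency Polygons for Strongly Mixing Spatial Processes. *Statistical Inference for Stochastic Processes*, **16**, 193-206.

[5] El Machkouri, M. (2014) Kernel Density Estimation for Stationary Random Fields. *ALEA*, **11**, 259-279.

[6] Neumann, M.H. (1998) Strong Approximation of Density Estimators from Weakly Dependent Observations by Density Estimators from Independent Observations. *Annals of Statistics*, **26**, 2014-2048.

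[7] Kuffner, T.A., Lee, S.M.S. and Young, G.A. (2019) Block Bootstrap Optimality for Density Estimation with Dependent Data. arXiv:1909.02662.

[8] Hall, P. (1992) Effect of Bias Estimation on Coverage Accuracy of Bootstrap Confidence Intervals for a Probability Density. *Annals of Statistics*, **20**, 675-694.

[9] Calonico, S., Cattaneo, M.D. and Farrell, M.H. (2018) On the Effect of Bias Estimation on Coverage Accuracy in Nonparametric Inference. *Journal of the American Statistical Association*, **113**, 767-779.

[10] Hall, P. (1983) Inverting an Edgeworth Expansion. *Annals of Statistics*, **11**, 569-576.

[11] Withers, C.S. (1983) Expansions for the Distribution and Quantiles of a Regular Functional of the Empirical Distribution with Applications to Nonparametric Confidence Intervals. *Annals of Statistics*, **11**, 577-587.

[12] Götze, F. and Hipp, C. (1983) Asymptotic Expansions for Sums of Weakly Dependent Random Vectors. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **64**, 211-239.

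[13] Götze, F. and Künsch, H.R. (1996) Second-Order Correctness of the Blockwise Bootstrap for Stationary Observations. *Annals of Statistics*, **24**, 1914-1933.

[14] Lahiri, S.N. (2010) Edgeworth Expansions for Studentized Statistics under Weak Dependence. *Annals of Statistics*, **38**, 388-434.

[15] Tikhomirov, A.N. (1980) On the Convergence Rate in the Central Limit Theorem for Weakly Dependent Random Variables. *Theory of Probability and Its Applications*, **25**, 790-809.

[16] Liu, T. and Austern, M. (2022) Wasserstein-p Bounds in the Central Limit Theorem under Weak Dependence. arXiv:2209.09377.

[17] Bai, Z.D. and Rao, C.R. (1991) Edgeworth Expansion of a Function of Sample Means. *Annals of Statistics*, **19**, 1295-1315.

[18] Decrouez, G. and Hall, P. (2014) Split Sample Methods for Constructing Confidence Intervals for Binomial and Poisson Parameters. *Journal of the Royal Statistical Society, Series B*, **76**, 949-975.

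[19] Bahadur, R.R. and Savage, L.J. (1956) The Nonexistence of Certain Statistical Procedures in Nonparametric Problems. *Annals of Mathematical Statistics*, **27**, 1115-1122.

[20] Roussas, G.G. and Ioannides, D.A. (1987) Moment Inequalities for Mixing Sequences of Random Variables. *Stochastic Analysis and Applications*, **5**, 61-120.

[21] Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II. 2nd Edition, Wiley, New York.

[22] Bentkus, V. and Götze, F. (1996) The Berry-Esseen Bound for Student's Statistic. *Annals of Probability*, **24**, 491-503.
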